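# Learning k-term DNF formulas of parities and k-gate circuits using queries and counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-term parity DNF formula is a disjunction of at most k conjunctions of parities of n variables. We give a deterministic algorithm that identifies any such formula in time $k^{O(k^2)}\mathrm{poly}(n)$, using membership queries and equivalence queries that are themselves k-term parity DNF formulas. With such hypotheses, $k^{\Omega(k)}$ queries are necessary. If more terms are allowed in the hypotheses, time $k^{O(k)}\mathrm{poly}(n)$ suffices. We also show that circuits with k unbounded fan-in gates, of any prescribed architecture, can be identified using hypotheses of that architecture in time $2^{2^{O(k)}}\mathrm{poly}(n)$. These results extend Angluin's theorem on k-term DNF formulas.

## 1 Introduction

Angluin [1] proved that for each fixed k, the k-term DNF formulas can be identified in polynomial time from equivalence and membership queries. Her algorithm takes time $n^{O(k^2)}$. It is *proper*: each hypothesis belongs to the class being learned.

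Later work has mainly concerned the cost. Bshouty, Goldman, Hancock and Matar [6] learn $\sqrt{\log n}$ terms properly in polynomial time. Hellerstein and Raghavan [11] learn $\log n$ terms properly with polynomially many queries. Without properness, Blum and Rudich [5] achieve time $2^{O(k)}\mathrm{poly}(n)$, and Alman, Nadimpalli, Patel and Servedio [4] achieve $2^{\tilde O(\sqrt{k})}\mathrm{poly}(n)$.

This note strengthens Angluin's theorem by enlarging the class of formulas. It keeps properness, and the degree of the polynomial in n does not depend on k. For ordinary DNF formulas it does not improve the later bounds just quoted.

The main result allows every literal to be an arbitrary parity of the variables. The algorithms above depend on the terms being aligned with the variables, and do not apply to this class. A single conjunction or disjunction of parities can be learned by linear algebra [7, 12]. A k-term parity DNF formula defines the common zeros of a set of polynomials of degree at most k, so linear algebra also learns it, improperly, in time $n^{O(k)}$. We know of no faster published algorithm, and of no published proper polynomial-time algorithm for fixed $k\ge 2$. Our algorithms run in polynomial time for $k=O(\sqrt{\log n/\log\log n})$ with proper hypotheses, and for $k=O(\log n/\log\log n)$ with larger parity DNF hypotheses.

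The second result removes the restriction to depth two. Functions of k terms can be learned improperly as automata, as shown by Kushilevitz [13]. Proper algorithms have been given for special cases, such as decision lists of k monotone terms [9]. We give a proper algorithm for every architecture of AND, OR and XOR gates.

## 2 Preliminaries

### 2.1 Formulas

We identify assignments with vectors in $V=\mathbb F_2^n$. A *parity* is a sum modulo 2 of variables and possibly the constant 1. A *parity term* is a conjunction of parities. A *k-term parity DNF formula* is a disjunction of at most k parity terms. The empty disjunction is written $\perp$.

A *flat* is a coset G of a linear subspace of V. That subspace is its *direction*, $\mathrm{dir}(G)$. The flats are exactly the sets defined by satisfiable parity terms. Gaussian elimination converts between a term and a spanning set of its flat, so we treat formulas as unions of flats.

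### 2.2 Notation

For $T\subseteq V$, let $\langle T\rangle$ be the set of sums of an odd number of elements of T. This is the smallest flat containing T if T is nonempty, and is empty otherwise. Let $[k]=\{1,\dots,k\}$. The expression $\mathrm{poly}(n)$ always denotes a polynomial independent of k.

### 2.3 Queries

The learner knows n and k. A *membership query* asks for the value of the target on an assignment. An *equivalence query* submits a hypothesis, and is answered either *yes* or with an arbitrary assignment on which hypothesis and target differ, a *counterexample*. An algorithm *identifies* the target if it outputs an equivalent hypothesis. It does so *properly* if its output and all its equivalence queries belong to the target class.

### 2.4 Results used

**Independent representatives** (Rado [15]). Let $W_i$, $i\in I$, be finitely many subsets of a finite vector space. Suppose that for every $J\subseteq I$, the span of $\bigcup_{i\in J}W_i$ has dimension at least $|J|$. Then there are linearly independent vectors $w_i\in W_i$, $i\in I$.

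**Small-bias sets** (Naor and Naor [14]). Given d and $\epsilon>0$, one can construct deterministically, in time polynomial in d and $1/\epsilon$, a multiset $Y\subseteq\mathbb F_2^d$ with the following property. For every nonzero linear function $\chi$, the average of $(-1)^{\chi(y)}$ over Y has absolute value at most $\epsilon$.

**Learning automata** (Angluin [2]). The algorithm $L^*$ identifies the language of an s-state deterministic finite automaton from membership and equivalence queries. Its hypotheses are automata with at most s states. Its time is polynomial in s and the length of the longest counterexample.

## 3 The case k = 1

For one term, the closure algorithm of [12] suffices. Start with $G=\emptyset$, submit G, and on receiving a counterexample x replace G by $\langle G\cup\{x\}\rangle$. The hypothesis stays inside the target and its dimension increases, so there are at most $n+1$ counterexamples.

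For larger k we could run k copies of this algorithm, if we knew which term each counterexample satisfied. Guessing this for every counterexample takes time exponential in n. Alternatively, we could add a counterexample to any flat that remains inside the target. But any two points form a flat, so this rule can combine points from different terms and then get stuck.

We use the second rule until it gets stuck, and only then make a guess. The point of the proof is that k correct guesses per term are always enough.

## 4 Main result

**Theorem 1** *Let $k\ge1$. There are deterministic algorithms that use equivalence and membership queries to identify any k-term parity DNF formula over n variables*

*(a) properly, in time $k^{k^2}2^{O(k)}\mathrm{poly}(n)$;*

*(b) with parity DNF hypotheses of at most $(ek)^k$ terms, in time $k^{O(k)}\mathrm{poly}(n)$.*

Both algorithms first submit $\perp$, so we may suppose the target is satisfiable. Repeating terms if necessary, write its set of satisfying assignments as
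$$U=A_1\cup\dots\cup A_k,$$
where $A_i$ is a flat with direction $D_i$.

### 4.1 Containment

**Lemma 2** *Given a flat G, one can decide whether $G\subseteq U$ using membership queries, in deterministic time $2^{O(k)}\mathrm{poly}(n)$.*

Choose coordinates on G and construct a small-bias set $Y\subseteq G$ with $\epsilon=2^{-k-1}$. Accept if every point of Y is in U. If $G\subseteq U$ the test accepts.

Suppose $x\in G\setminus U$. For each i choose a parity that is 1 on $A_i$ and 0 at x. The points of G at which these k parities are all 0 form a flat F that misses U and has codimension $c\le k$ in G. The indicator of F is the average of $2^c$ functions $\pm(-1)^\chi$. One of these is the constant 1, and the others have $\chi\ne0$. So the fraction of Y lying in F is at least $2^{-c}-\epsilon>0$, and the test rejects. ∎

### 4.2 Deficiency

For $S\subseteq[k]$ let $C_S=\bigcap_{i\in S}D_i$, with $C_\emptyset=V$. For a linear subspace E define
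$$r_E(S)=\dim E-\dim(E\cap C_S)=\dim(E+C_S)-\dim C_S .$$
The *deficiency* of E is
$$\delta(E)=\max_{S\subseteq[k]}\bigl(|S|-r_E(S)\bigr).$$
A set S attaining the maximum is *critical* for E. We have $0\le\delta(E)\le k$, and enlarging E cannot increase $\delta(E)$. Finally, let
$$U_E=\{x : x+E\subseteq U\}.$$
These quantities are used only in the analysis.

The next lemma adapts the matching argument behind Tarsi's lemma on minimally unsatisfiable formulas [3]. Filmus et al. [8] proved a version of Tarsi's lemma for flats.

**Lemma 3** *If S is critical for E and $x\in U_E$, then $x+E\subseteq\bigcup_{i\in S}A_i$. In particular, $\delta(E)\ge1$ whenever $U_E$ is nonempty.*

Let $E'=E\cap C_S$. For $i\notin S$, let $W_i$ be the space of linear functions on $E'$ that vanish on $E'\cap D_i$. For $J\subseteq[k]\setminus S$, the spaces $W_i$ with $i\in J$ span the functions vanishing on $E'\cap C_J$. This span has dimension
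$$\dim E'-\dim(E'\cap C_J)=r_E(S\cup J)-r_E(S)\ge|J|,$$
where the inequality holds because S is critical. By Rado's theorem there are linearly independent functions $\chi_i\in W_i$, $i\notin S$.

Suppose some $y\in x+E$ lies in no $A_i$ with $i\in S$. Since $E'\subseteq D_i$ for these i, the same is true of every point of $y+E'$.

For $i\notin S$, the set $\{v\in E':y+v\in A_i\}$ is empty or a coset of $E'\cap D_i$. So there is a bit $b_i$ such that $\chi_i=b_i$ throughout this set. By independence, some $v\in E'$ has $\chi_i(v)\ne b_i$ for every $i\notin S$. Then $y+v$ belongs to $x+E$ and to none of the $A_i$, contradicting $x\in U_E$.

If $\delta(E)=0$ then the empty set is critical, so $U_E$ must be empty. ∎

**Lemma 4** *If $E\subseteq F$ are linear subspaces and $U_E\not\subseteq U_F$, then $\delta(F)<\delta(E)$.*

Suppose $\delta(F)=\delta(E)$, and let S be critical for F. Then
$$\delta(F)=|S|-r_F(S)\le|S|-r_E(S)\le\delta(E),$$
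with equality throughout. Hence S is critical for E, and $E+C_S=F+C_S$.

Let $x\in U_E$. By Lemma 3, $x+E$ lies in $\bigcup_{i\in S}A_i$. This union is invariant under translation by $C_S$, so it contains $x+E+C_S$ and therefore $x+F$. Thus $U_E\subseteq U_F$, contrary to assumption. ∎

### 4.3 Blocking sequences

A flat $G\subseteq U$ *blocks* a point x if $\langle G\cup\{x\}\rangle\not\subseteq U$. A sequence $x_1,\dots,x_m$ is a *blocking sequence* if, for each $l\ge2$, some flat contained in U and containing $x_1,\dots,x_{l-1}$ blocks $x_l$. Sequences of length 0 or 1 qualify. The flats for different l need not be related to one another, or lie inside single terms.

**Lemma 5** *If $x_1,\dots,x_m$ is a blocking sequence and $\langle x_1,\dots,x_m\rangle\subseteq U$, then $m\le k$.*

Assume $m\ge1$, and let $E_l$ be the direction of $\langle x_1,\dots,x_l\rangle$. Fix $l\ge2$ and a flat G as in the definition. Then $\langle G\cup\{x_l\}\rangle=G+E_l$. Since G blocks $x_l$, some $g\in G$ has $g+E_l\not\subseteq U$. On the other hand, $g+E_{l-1}\subseteq G\subseteq U$. Lemma 4 gives $\delta(E_l)<\delta(E_{l-1})$.

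Since $x_1\in U_{E_m}$, Lemma 3 gives $\delta(E_m)\ge1$. Therefore
$$k\ge\delta(E_1)>\dots>\delta(E_m)\ge1,$$
and $m\le k$. ∎

### 4.4 The main subprocedure

The recursive procedure *GROW* takes k sequences of points $T_1,\dots,T_k$, with each $\langle T_j\rangle\subseteq U$. The sequence $T_j$ holds the points guessed to belong to $A_j$. The procedure returns a formula or *fail*. All containment tests use Lemma 2.

**The subprocedure GROW**

1. Set $G_j=\langle T_j\rangle$ for each j.
2. Submit $G_1\cup\dots\cup G_k$ as an equivalence query. If the answer is *yes*, return this formula. Otherwise let x be the counterexample.
3. If some nonempty $G_j$ does not block x, replace one such $G_j$ by $\langle G_j\cup\{x\}\rangle$ and go to step (2).
4. For each j such that $|T_j|<k$ and $\langle T_j\cup\{x\}\rangle\subseteq U$, call *GROW* with x appended to $T_j$ and the other sequences unchanged. As soon as one of these calls returns a formula, return it.
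5. Return *fail*.

Every $G_j$ stays inside U. So every counterexample belongs to U and lies outside all the $G_j$. Say that a call is *faithful* if each $T_j$ is a blocking sequence of points of $A_j$.

**Lemma 6** *A faithful call returns a k-term parity DNF formula equivalent to the target.*

Every call terminates, because step (3) increases a dimension and step (4) increases $\sum_j|T_j|$, which is at most $k^2$. Any returned formula has at most k terms and has passed an equivalence query. It remains to rule out failure.

Suppose some faithful call fails, and choose one with $\sum_j|T_j|$ as large as possible. It reaches step (4) with a point x, and $x\in A_j$ for some j. Either $T_j$ is empty, or $G_j$ contains $T_j$ and blocks x. In both cases, $T_j$ followed by x is a blocking sequence in $A_j$.

This sequence spans a flat inside $A_j\subseteq U$, so by Lemma 5 it has length at most k. Thus j meets both conditions of step (4), and the corresponding recursive call is faithful. That call must also have failed, contradicting our choice. ∎

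**Lemma 7** *Apart from its recursive calls, a call of GROW makes at most $kn+1$ equivalence queries and takes time $2^{O(k)}\mathrm{poly}(n)$.*

Each return to step (2) increases the dimension of one of k flats, so there are at most kn returns. Each execution of step (3) or (4) makes at most k containment tests. The remaining work is Gaussian elimination. ∎

### 4.5 The learning algorithms

**The proper algorithm.** Call *GROW* on k empty sequences and output the result.

This call is faithful, so the output is correct by Lemma 6. All hypotheses have at most k terms. The recursion has depth at most $k^2$ and branches at most k ways, so there are at most $(k^2+1)k^{k^2}$ calls. With Lemma 7, this establishes Theorem 1(a).

If properness is not required, the guesses for different terms can be pursued side by side.

**The algorithm with larger hypotheses.** Maintain a set P of points, initially empty. For each nonempty $T\subseteq P$ with $|T|\le k$ and $\langle T\rangle\subseteq U$, maintain a flat $G_T$ with $T\subseteq G_T\subseteq U$. Repeat the following steps.

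1. Submit the union of the $G_T$. If the answer is *yes*, output it and halt. Otherwise let x be the counterexample.
2. If some $G_T$ does not block x, replace one such $G_T$ by $\langle G_T\cup\{x\}\rangle$.
3. Otherwise add x to P, and set $G_T=\langle T\rangle$ for each newly eligible set T.

We claim that for every j, the points of $P\cap A_j$ in order of arrival form a blocking sequence. Suppose this holds and step (3) adds a point $x\in A_j$. Let T be the set $P\cap A_j$ before the addition. If T is empty there is nothing to check. Otherwise $|T|\le k$ by Lemma 5, so $G_T$ exists. It blocks x because step (2) did not apply. The claim follows by induction.

By Lemma 5, $|P|\le k^2$ at all times. The number of flats is therefore at most
$$\sum_{i=1}^k\binom{k^2}{i}\le(ek)^k .$$
Each flat grows at most n times, so there are at most $n(ek)^k+k^2$ counterexamples. Each is processed with at most $2(ek)^k$ containment tests. This establishes Theorem 1(b). ∎

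## 5 An example

Let $n=4$ and $k=2$. Suppose the first term requires $X_1\oplus X_2=0$ and $X_3\oplus X_4=0$, and the second requires $X_1\oplus X_2=1$ and $X_3=X_4=0$. Then
$$A_1=\{0000,0011,1100,1111\},\qquad A_2=\{1000,0100\}.$$

The first call of *GROW* submits $\perp$ and receives, say, 0000. It recurses with $T_1=(0000)$.

Suppose the next counterexample is 1000. Step (3) sets $G_1=\{0000,1000\}$, which lies inside U but inside neither term. The counterexample 0011 is now blocked, because
$$0000+1000+0011=1011\notin U .$$

Step (4) recurses with $T_1=(0000,0011)$, which discards 1000 from $G_1$. For $E=\{0000,0011\}$ we have $r_E(\{1\})=0$ and $r_E(\{2\})=r_E(\{1,2\})=1$. So the deficiency has dropped from 2 to 1.

Suppose 1000 is returned again. It is blocked, and $T_1$ is full, so the only recursive call has $T_2=(1000)$. In that call the counterexample 1111 enlarges $G_1$ to $A_1$. The counterexample 0100 is blocked by $G_1$ and enlarges $G_2$ to $A_2$. The next answer is *yes*.

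## 6 Circuits with k gates

An *architecture* is a sequence of AND, OR and XOR gates, the last being the output. It specifies the wires, negated or not, from earlier gates to later ones, and marks some gates as *open*. A circuit of this architecture is obtained by giving the open gates any literals and constants as further inputs.

For example, k open AND gates feeding an OR gate that is not open give the k-term DNF formulas. Decision lists of k terms are described by a family of architectures with $O(k)$ gates.

**Theorem 8** *Given a family $\mathcal A$ of architectures with at most k gates each, a deterministic algorithm properly identifies the circuits with architecture in $\mathcal A$, using equivalence and membership queries, in time $2^{2^{O(k)}}\mathrm{poly}(n)$.*

We learn an automaton, following [13]. Each conjectured automaton is either converted into a circuit or refuted by membership queries on a small certificate. This use of certificates is due to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [10]. Our task is to bound the certificates and to find them efficiently.

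### 6.1 Blocks

Call a function *realizable* if it has a circuit with architecture in $\mathcal A$. Substituting constants or variables for variables preserves realizability.

We may assume that each open gate receives one constant and at most one literal of each variable. The *type* of a variable records whether it is absent, positive or negative at each gate. There are at most $3^k$ types.

The *signature* of a nonempty list of bits consists of its minimum, its maximum and its sum modulo 2. The signature of a concatenation is determined by the signatures of the parts. A *block* of a function g is a set of variables on which g depends only through their signature. The variables of any one type in a circuit form a block. Put $b=2\cdot3^k+2$.

**Lemma 9** *Let B be a block of g with $|B|>b$. Obtain $g'$ by substituting one variable of B for two others. The remaining variables $B'$ of B form a block of $g'$, and g is realizable if and only if $g'$ is. A circuit for $g'$ can be converted into one for g in polynomial time.*

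Adding two more copies of a bit already in a list does not change the signature. So $g'$ is the same function of the signature of $B'$ and the variables outside B as g is of the signature of B and those variables. In particular, $B'$ is a block. If g is realizable then so is $g'$, by substitution.

Conversely, let $C'$ compute $g'$. Since $|B'|>2\cdot3^k$, three variables of $B'$ have the same type. Form C by giving the two deleted variables this type too.

Every signature of five bits is also a signature of three bits. Given an assignment x, form $x'$ by deleting the two variables and resetting the three so that they have the signature the five had in x. Every gate has the same value in $C(x)$ as in $C'(x')$. For negative literals at an XOR gate, this uses the fact that 3 and 5 are both odd. The signature of $x'$ on $B'$ equals that of x on B. Hence $C(x)=C'(x')=g'(x')=g(x)$. ∎

### 6.2 Certificates

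**Lemma 10** *Suppose an s-state automaton computes g on $\{0,1\}^n$. In time $2^{2^{O(k)}}\mathrm{poly}(n,s)$ one can find either a circuit realizing g, or a set of $2^{2^{O(k)}}$ assignments such that every realizable function differs from g on one of them.*

We first show how to decide whether a restriction h of g is realizable, and to find a circuit if it is. Two restrictions of g that fix the same variables can be tested for equality in polynomial time, using the product of two copies of the automaton.

Call two variables *interchangeable* if swapping them leaves h unchanged. This is an equivalence relation, and we can compute its classes. Variables of the same type are interchangeable, so we reject if there are more than $3^k$ classes.

Now consider a class B with more than $3^{k+1}$ variables. If h is realizable, four of them have the same type. Setting these four to 1000 or to 1110 then gives the same function, and by symmetry this holds for any four variables of B. We test this equality and reject if it fails.

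If the equality holds, h depends on B only through the number w of ones, and does not distinguish w from $w+2$ for $1\le w\le|B|-3$. So B is a block.

Lemma 9 shrinks each such class to at most $b\le3^{k+1}$ variables. At most $3^{2k+1}$ variables then remain in all. We try every circuit on these variables against the truth table, and convert a successful one back by Lemma 9. This completes the test.

Suppose g is not realizable. Fix variables one at a time for as long as this can be done while leaving the function unrealizable, and call the result h. If no variables remain, the single assignment obtained is the required set.

Otherwise choose a remaining variable X. Both restrictions of h on X have circuits. The other variables fall into at most $9^k$ groups according to their pair of types in these circuits, and each group is a block of h. By Lemma 9 we obtain an unrealizable function $h'$ of at most $1+9^kb$ variables.

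The function $h'$ arises from g by a substitution. Take the at most $2^{1+9^kb}$ assignments to the original variables given by this substitution. If a realizable function agreed with g on all of them, applying the substitution to it would realize $h'$. ∎

### 6.3 The learning algorithm

The satisfying assignments of the target, read as strings, are accepted by an automaton with at most $s=(n+1)2^k+1$ states. It stores the position and, for each gate, the AND, OR or XOR of the literals read so far.

Run $L^*$ on this language, answering *no* to membership queries of length other than n. Treat each conjecture as follows.

1. If it accepts a string of length other than n, return a shortest such string as a counterexample. Its length is at most $(n+2)s$.
2. Otherwise apply Lemma 10. If the result is a circuit, submit it as an equivalence query. Halt on *yes*, and otherwise pass the counterexample to $L^*$.
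3. If the result is a set of assignments, make a membership query on each. The target is realizable, so one of them is a counterexample. Pass it to $L^*$.

All answers given to $L^*$ are correct, so it makes $\mathrm{poly}(n,2^k)$ conjectures. A correct conjecture is realizable and causes a halt in step (2). Theorem 8 follows. ∎

## 7 A lower bound

Ordinary DNF formulas with $\log n$ terms can be properly identified with polynomially many queries [11]. This fails for parities, so the dependence on k in Theorem 1(a) cannot be reduced to $2^{O(k)}$. The proof uses the certificate adversary of [10].

**Theorem 11** *Let $t\ge3$ be odd and $k=3t-4$. There is $n_0=O(k^2)$ such that, for $n\ge n_0$, every deterministic algorithm that properly identifies the k-term parity DNF formulas makes at least $t^{t-1}/2$ queries on some target.*

Use variables $x_{ia}$ for $i,a\in[t]$, and put $y_i=\sum_a x_{ia}$. For $3\le i\le t$ consider the two systems
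$$y_1=0,\quad y_2+\dots+y_{i-1}=1,\quad y_i=1$$
and
$$y_1=1,\quad y_{i-1}+y_i=1 .$$
There are $m=2t-4$ systems. A vector y satisfies one of them exactly when it is not zero, a unit vector, or the all-ones vector.

Add groups of variables $z^1,\dots,z^m$, each of size $d=\lfloor\log_2k\rfloor+1$, and let $n_0=t^2+md$. Any further variables are ignored by all targets, and may be set to 0 in the claim below. Let $B_l$ be the flat on which the l-th system holds and $z^{l'}=0$ for all $l'\ne l$. Let $p_{ia}$ be the assignment in which only $x_{ia}$ is 1. Let $U_0$ consist of the flats $B_l$ and the $t^2$ points $p_{ia}$.

A *transversal* chooses one point $p_{ia}$ for each i. The flat it spans has exactly one point outside $U_0$, namely the sum of all t points. For each partition of the $p_{ia}$ into t transversals, take as a target the set $U_0$ together with the t sums. Each target is a union of $m+t=k$ flats, and different partitions give different targets.

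We claim that $U_0$ is not a union of at most k flats. Suppose it is. For each l, one of these flats, $G_l$, contains at least a fraction $1/k>2^{-d}$ of $B_l$. So some $v\in\mathrm{dir}(G_l\cap B_l)$ is nonzero on $z^l$. If $x\in G_l\setminus B_l$, then x and $x+v$ both lie in $G_l\setminus B_l$, and one of them has $z^l\ne0$. No point of $U_0\setminus B_l$ has this property. Hence $G_l\subseteq B_l$.

The flat $G_l$ contains a point with $z^l\ne0$, so the flats $G_l$ are distinct. They contain none of the $p_{ia}$. One of the at most t other flats therefore contains at least t of the $p_{ia}$. If two of those share the index i, their sum with a third lies outside $U_0$. Otherwise they form a transversal, whose sum lies outside $U_0$. Either case is a contradiction, which proves the claim.

The adversary answers membership queries according to $U_0$. By the claim, every proper hypothesis differs from $U_0$ somewhere, and the adversary returns such a point. An answer is inconsistent with a target only if its point is one of that target's t sums. A given transversal belongs to a fraction $t^{1-t}$ of the $(t!)^{t-1}$ partitions. After fewer than $t^{t-1}/2$ queries, more than half the targets remain consistent, and no output is correct for all of them. ∎

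## 8 Remarks

For an ordinary DNF target, one may read $\langle T\rangle$ as the smallest subcube containing T. The identity $\langle G\cup\{x_l\}\rangle=G+E_l$ in Lemma 5 still holds for subcubes G. So *GROW* then uses only k-term DNF hypotheses, and recovers the theorem of [1] with the time bound of Theorem 1(a).

Complementing the target gives the analogue of Theorem 1 for conjunctions of k clauses, each a disjunction of parities.

Lemma 5 is tight. If U consists of the nonzero vectors of $\mathbb F_2^k$, the k unit vectors form a blocking sequence.

We leave open whether the time in Theorem 1(b) can be reduced to $2^{O(k)}\mathrm{poly}(n)$, and whether the double exponential in Theorem 8 is necessary.
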